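# The Limits of Anticipation: Sharp Bounds for Hierarchical Planning with an Inexact Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical goal-conditioned agents choose subgoals by optimizing against a learned value function, whose error grows with the distance to the goal. We determine what such agents can guarantee in deterministic environments when the critic is correct only up to a factor $\kappa$. We allow any loss, exact optimization over the whole state space, and $m$ jointly optimized subgoals per call.

There is a sharp threshold at $\kappa=m+1$. Below it, an agent with $T$ calls and an exact controller of range $K$ reaches a goal at distance $L$ in
$$\Theta\Big(L\,\big(L/(K+\log T)\big)^{\alpha}\Big)\ \text{steps},\qquad \alpha=\frac{\log\kappa}{\log((m+1)/\kappa)},$$
and no agent does better. Above it, exponentially many calls are needed to reach the goal at all. These lower bounds hold in planar mazes of degree three whose critic is a metric.

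We also show that commitment to subgoals is necessary. For $\kappa=1+\epsilon$, agents that replan from scratch every $K$ steps can guarantee success up to distance $K\cdot\Theta(1/\epsilon)^{m+1}$. Beyond that distance they have no guarantee independent of the size of the state space. For Reinforcement Learning with Anticipation this ceiling is $O(K/\epsilon^2)$, whatever the recursion depth.

## 1 Introduction

A learned value function knows more about nearby goals than about distant ones. It may rank neighboring states correctly for a target ten steps away and be wrong by fifty steps about a target a thousand steps away. Long-horizon control is hard largely because such errors swamp the effect of a single action.

Hierarchical reinforcement learning is meant for this regime. A coarse value estimate should be enough to choose a waypoint, and the shorter problems that remain have smaller errors. Reinforcement Learning with Anticipation (RLA), proposed by Yu [1], is a direct form of the idea. An anticipation model selects a subgoal by minimizing a loss built from critic values. It is applied recursively $J$ times, a low-level policy acts for $K$ steps, and the agent then plans again.

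The analysis in [1] assumes a uniform additive value error, treats one anticipation call per block, and bounds the cost of an agent that is assumed to arrive. It leaves three questions open when the error grows with distance. How inaccurate may the critic be? Must errors compound across the recursion, or can a better loss or more search prevent this? Is it safe to discard the subgoals every $K$ steps? Related analyses [2, 5, 6] bound the errors of particular procedures, so they do not say what the best procedure can achieve.

We answer these questions for all planners that optimize a bounded number of subgoals against the critic. For one subgoal per call, as in RLA, the answers are as follows.

- **Accuracy.** Efficient planning is possible exactly when the critic's distortion $\kappa$ is below $2$, which corresponds to a two-sided relative error below $1/3$.
- **Compounding.** Below the threshold, with a fixed controller and polynomially many calls, the optimal path length is $L^{1/(1-\log_2\kappa)}$ up to logarithmic factors. Each level of the hierarchy costs a factor $\kappa$, and no loss function avoids this. Near-optimal paths are possible exactly when the relative error is $o(1/\log L)$.
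- **Commitment.** With $\kappa=1+\epsilon$, an agent that forgets its subgoals can be stalled for arbitrarily long by a goal at distance $O(K/\epsilon^2)$. An agent that keeps them on a stack has no such ceiling.

The recursive algorithm that attains the optimal path length is a familiar one. Our main contribution is the matching lower bounds, which hold for randomized planners with arbitrary losses. The following sections give the model, the algorithms, the analysis, and related work.

## 2 Preliminaries and Problem Setting

### 2.1 Environments and inexact critics

An environment is a finite, strongly connected directed graph on a state set $\mathcal S$. A *move* follows one arc at unit cost. We write $d(u,v)=-V^*(u,v)$ for the shortest-path distance and $\hat d=-V_\omega$ for the critic's estimate. An *instance* consists of an environment, a critic, a start $s$ and a goal $g$. Its horizon is $L=d(s,g)$.

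**Assumption 1 (Coarse critic and exact low-level module).**

1. The critic has distortion $\kappa>1$, meaning that $d(u,v)\le \hat d(u,v)\le\kappa\, d(u,v)$ for all $u,v$.
2. For an integer $K\ge1$, the low-level module provides the truncated distance $d_K(u,v)=\min\{d(u,v),K+1\}$.

A critic with two-sided relative error $\theta$ satisfies the first condition after rescaling, with $\kappa=(1+\theta)/(1-\theta)$.

### 2.2 Planners

States carry arbitrary distinct labels in $\{1,\dots,|\mathcal S|\}$. The *view* of a set $X$ of states is the table of values of $\hat d$ and $d_K$ on $X\times X$.

A *planner of width $m$* is a randomized procedure with unlimited computation. It holds a set $A$ of known states, initially $\{s,g\}$, together with the view of $A$. It has two operations.

- **Query.** It specifies any loss, possibly infinite, that depends on the labels of a tuple $(z_1,\dots,z_m)$ and on the view of $A\cup\{z_1,\dots,z_m\}$. It receives the global minimizer over $\mathcal S^m$ and the corresponding view. Ties are broken by label. The returned states join $A$.
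- **Move.** It moves to a known out-neighbor of its current state.

An ideal RLA anticipation model is a query of width one. The model also covers Gibbs sampling of subgoals, by adding Gumbel noise to the loss, and tree search, by asking for new neighbors of known states. A known state within distance $K$ can be reached optimally with one query per move.

A *replanning agent* is a planner that works in blocks of at most $K$ moves. At the start of a block it forgets everything except its current state, the goal, the block number and its random seed. The inference loop of RLA, with ideal modules, is a replanning agent of width one for every $J$.

### 2.3 The cost of a long horizon

Fix $m,\kappa,K$ and a budget of $T$ queries. Let $\mathrm{Cost}(L)$ be the least $C$ for which some planner reaches the goal within $C$ moves, with probability at least $1/2$, on every instance of horizon $L$ and out-degree at most three. It is infinite if no such $C$ exists. Throughout, we write
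$$\beta=\frac{m+1}{\kappa},\qquad H=K+\log T,\qquad \alpha=\frac{\log\kappa}{\log\beta}\quad(\text{when }\beta>1).$$

## 3 Framework of Anticipation with an Inexact Critic

### 3.1 Inference procedure with commitment

The first procedure is a subgoal tree [2] built with the bottleneck loss of [3, 4]. It uses a radius $\rho$ within which shortest paths can be found exactly. The low-level module gives $\rho=K$. When out-degrees are at most three, breadth-first search gives any $\rho$ with $O(3^\rho)$ queries.

**Algorithm 1:** $\mathrm{Reach}(u,v)$.

1. If $d(u,v)\le\rho$, follow a shortest path to $v$ and return.
2. Set $z_0=u$ and $z_{m+1}=v$. Query the tuple minimizing $\max_{0\le i\le m}\hat d(z_i,z_{i+1})$.
3. Call $\mathrm{Reach}(z_i,z_{i+1})$ for $i=0,\dots,m$ in order.

### 3.2 Inference procedure without commitment

The second procedure remembers nothing between blocks. It compensates by placing its $m$ subgoals at $m$ different scales. Let $\kappa=1+\epsilon$ with $\epsilon\le1/3$, and put $b_i=K\lfloor1/(3\epsilon)\rfloor^i$.

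**Algorithm 2:** one block, from the current state $u$.

1. Set $z_0=u$, $z_{m+1}=g$ and $w_i=\hat d(z_i,z_{i+1})$. Query the tuple minimizing $\sum_{i=0}^m2^iw_i$ subject to $w_i\le\kappa b_{i+1}$ for all $i$.
2. If $d(u,z_1)\le K$, follow a shortest path to $z_1$.
3. Otherwise, query the state $u'$ minimizing $\hat d(u',z_1)$ subject to $d(u,u')\le K$, and follow a shortest path to $u'$.

## 4 Theoretical Analysis

We first treat planners with unrestricted memory and then turn to replanning agents.

### 4.1 Planners with memory

**Theorem 1 (Optimal cost of anticipation).** Fix $m\ge1$. In parts (a) and (b), $\kappa>1$ is also fixed, $L$ is sufficiently large, and constants depend only on $m$ and $\kappa$.

**(a)** If $\kappa<m+1$, $T\ge L^{2\alpha+3}$ and $H\le L$, then
$$\mathrm{Cost}(L)=\Theta\big(L\,(L/H)^\alpha\big).$$

**(b)** If $\kappa>m+1$, there is $c>0$ such that $\mathrm{Cost}(L)=\infty$ whenever $H\le cL$. If $\kappa=m+1$, the same holds whenever $H\le c\sqrt L$.

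**(c)** Let $\kappa=1+\epsilon$ vary with $L$. If $T\ge L^4$, $L/H\to\infty$ and $\epsilon\log_{m+1}(L/H)\to\lambda\in[0,\infty)$, then
$$\mathrm{Cost}(L)/L\to e^\lambda.$$

Algorithm 1 attains the upper bounds. The lower bounds hold on undirected planar graphs of maximum degree three, with a critic that is a metric.

The proof uses three lemmas. The first bounds the cost of Algorithm 1, the second shows how to hide states from every planner, and the third constructs the hard instances.

**Lemma 1 (Cost of committed recursion).** Suppose $\beta>1$. Put $\gamma=m/(\beta-1)$, assume $2\gamma\le\rho\le L$, and let $J=\lceil\log_\beta(2L/\rho)\rceil$. Algorithm 1 reaches $g$ with at most $2(m+1)^J$ calls of Reach and at most $\kappa^JL\,(1+2\beta\gamma/\rho)$ moves.

*Proof.* Consider a call with $d(u,v)=\ell>\rho$. A shortest path can be cut into $m+1$ pieces of length at most $(\ell+m)/(m+1)$. The minimum loss is therefore at most $(\ell+m)/\beta$. Since $d\le\hat d$, this also bounds the true length of every child call.

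The map $\ell\mapsto(\ell+m)/\beta$ fixes $\gamma$, so a call at depth $j$ has length at most $\ell_j=\gamma+L\beta^{-j}$. As $\ell_J\le\rho$, the recursion has depth at most $J$. This gives the bound on the number of calls.

Give a leaf at depth $j$ the weight $(m+1)^{-j}$. These weights sum to one, and $(m+1)^j\ell_j$ increases with $j$. The total length of the leaves is thus at most $(m+1)^J\ell_J=\kappa^J(L+\gamma\beta^J)$. Finally, $\beta^J\le2\beta L/\rho$. ∎

We say that a run *meets* a set if some query returns a state of that set.

**Lemma 2 (Decoys).** Consider a possibly random instance with fixed state set $\mathcal S$, start and goal. Label it by an independent, uniformly random bijection. Let $O\subseteq U\subseteq\mathcal S$, where $U$ contains neither the start nor the goal.

Suppose that for each nonempty $\tau\subseteq O$ with $|\tau|\le m$ there are $F>mT$ disjoint *cells* $C_1,\dots,C_F\subseteq U\setminus O$ with the following property. Each $C_f$ contains a copy $\tau_f$ of $\tau$, and the law of the view of
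$$R_f=\mathcal S\setminus\big((O\setminus\tau)\cup(C_f\setminus\tau_f)\big)$$
is unchanged when all states of $\tau$ are exchanged with their copies. Then every planner of width $m$ with $T$ queries satisfies
$$\Pr[\text{run meets }O]\le\frac{|O|^m\,mT}{F-mT}\,\Pr[\text{run meets }U].$$

*Proof.* For $R\subseteq\mathcal S$, let $\mathrm{run}[R]$ be the run in which every loss is minimized over $R^m$ only. Distances are still those of the full instance, and all runs use the same seed. The planner halts on any history for which it is undefined. Restricting the domain does not change a minimizer that remains available. Hence, for $R'\subseteq R$, the two runs agree as long as the answers of $\mathrm{run}[R]$ lie in $R'$.

Fix $\tau$. Let $E_\tau$ be the event that the true run meets $O$, and that its first answer to do so intersects $O$ in exactly $\tau$. The true run meets at most $mT$ cells. On $E_\tau$, for each of the other cells, $\mathrm{run}[R_f]$ agrees with the true run up to and including that answer. Therefore
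$$(F-mT)\Pr[E_\tau]\le\sum_f\Pr\big[\mathrm{run}[R_f]\text{ meets }\tau\big]=\sum_f\Pr\big[\mathrm{run}[R_f]\text{ meets }\tau_f\big].$$
To justify the equality, note that the transcript of $\mathrm{run}[R_f]$ depends only on the seed and the labeled view of $R_f$. Applying the exchange to both the view and the labeling preserves their joint law and leaves the labeled view unchanged. It swaps the labels of $\tau$ with those of $\tau_f$.

Now let $R_0=\mathcal S\setminus(O\setminus\tau)$. If $\mathrm{run}[R_0]$ does not meet $C_f$, then it equals $\mathrm{run}[R_f]$, which therefore does not meet $\tau_f$. So the last sum is at most the expected number of cells met by $\mathrm{run}[R_0]$.

That number is at most $mT$. It is zero when the true run does not meet $U$, because the true run then equals $\mathrm{run}[R_0]$. Thus $(F-mT)\Pr[E_\tau]\le mT\Pr[\text{run meets }U]$. Sum over the at most $|O|^m$ sets $\tau$. ∎

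Both of our constructions define the critic in the same way. Every *real* arc of the environment receives weight $\kappa$. We add *virtual* arcs, which the agent cannot traverse, and let $\hat d$ be the weighted shortest-path distance. A virtual arc of weight $w$ is *backed* if a real path of at most $w$ arcs leads from its tail to its head. If every virtual arc is backed, then $d\le\hat d\le\kappa d$. The critic also satisfies the triangle inequality.

**Lemma 3 (Hard mazes).** Let $\kappa>1$ and $\delta\in(0,1)$, and let $m,K,L,T,D$ be positive integers. Put
$$\Lambda=\kappa^DL,\qquad h=\Big\lceil\log_2\frac{4\Lambda^{2m}(mT)^2D}{\delta}\Big\rceil,\qquad \Delta=2h+2+(m+1)K,\qquad S_j=\sum_{i=0}^{j-1}\beta^i.$$
There is a random instance of horizon $L$ on which every planner of width $m$ with $T$ queries has probability at most $\delta$ of reaching $g$ in fewer than
$$\kappa^D\,(L-\Delta S_D)$$
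moves. The environment is undirected and planar with maximum degree three, and the critic is a metric.

*Proof.* The idea is to hide a shortest path among decoys. Any $m$ of its states look like $m$ states of a decoy, but the decoy is about $\kappa$ times longer. Each piece of a decoy is built in the same way.

*Step 1: construction.* Let $F=\lceil2\Lambda^m(mT)^2D/\delta\rceil$. We define an undirected network $N_j(\ell)$ with two terminals. If $j=0$ or $\ell\le\Delta$, it is a path of $\ell$ real edges.

Otherwise, join each terminal by one edge to the root of its own complete binary tree of depth $h$. Pair the leaves of the two trees in mirror order, and put $n=\ell-2h-2$. Paired leaves are joined by *lanes* of two kinds.

- There is one *secret lane*. It is a path of $n$ real edges, whose interior vertices have positions $1,\dots,n-1$.
- For each nonempty $I\subseteq\{1,\dots,n-1\}$ with $|I|\le m$, there are $F$ *decoy lanes* of pattern $I$. Such a lane has one *hub* for each position in $I$, and its end leaves have positions $0$ and $n$. Two consecutive positions that differ by $r$ are joined by a virtual edge of weight $\kappa r$. They are also joined by a path of $r$ real edges if $r\le K$, and by a fresh copy of $N_{j-1}(\lfloor\kappa r\rfloor)$ if $r>K$.

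Assign the lanes to leaf pairs by a uniformly random injection, independently in every network. Unused leaves are dead ends.

The instance is $N_D(L)$, with terminals $s,g$ and uniformly random labels. Every network inside it has $\ell\le\Lambda$, so it has at most $1+\Lambda^mF\le2^h$ lanes, and the injections exist. The graph is series-parallel apart from pendant trees, so it is planar. Each terminal has degree one in its own network, so the maximum degree is three.

*Step 2: the critic is valid.* We claim that the terminals of $N_j(\ell)$ have real distance $\ell$ and weighted distance $\kappa\ell$ within that network. This is clear for a path. Otherwise, use induction and $\lfloor\kappa r\rfloor\ge r$. Every lane has real length at least $n$ and weighted length exactly $\kappa n$, and the secret lane has real length $n$. A route between the terminals must cross a lane and $2h+2$ further edges, which proves the claim. In particular, all virtual edges are backed and $d(s,g)=L$.

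*Step 3: secret lanes stay hidden.* Fix a network $e$ that is not a path. Let $O_e$ be the interior of its secret lane, and let $U_e$ be the union of the interiors of all its lanes. For $\tau\subseteq O_e$ with set of positions $I$, take as cells the interiors of the decoy lanes of pattern $I$. Their hubs are the copies of $\tau$.

We check the hypothesis of Lemma 2. Each component omitted from $R_f$ is attached to the rest of the graph at two consecutive positions, which differ by some $r$. To compute distances within $R_f$, replace that component by one edge. In both lanes, the two positions are then joined with weight $\kappa r$. The real length is $r$ in both lanes if $r\le K$, and it exceeds $K$ in both lanes otherwise.

The two reduced lanes are therefore identical for the purposes of $\hat d$ and $d_K$. Swapping the leaf pairs assigned to them preserves the law of the instance. It changes the view of $R_f$ exactly by exchanging $\tau$ with $\tau_f$, as required.

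A state belongs to at most $D$ of the sets $U_e$, so a run meets at most $mTD$ of them. Lemma 2 gives
$$\Pr\Big[\text{run meets }\bigcup_eO_e\Big]\le\frac{\Lambda^m mT}{F-mT}\sum_e\Pr[\text{run meets }U_e]\le\frac{\Lambda^m(mT)^2D}{F-mT}\le\delta.$$

*Step 4: all other routes are long.* Let $P_j(\ell)$ be the length of a shortest real path between the terminals of $N_j(\ell)$ that avoids every $O_e$. We prove by induction that
$$P_j(\ell)\ge\kappa^j(\ell-\Delta S_j).$$
For $j=0$ this is an equality. For $j\ge1$ and $\ell\le\Delta$ the right side is not positive.

In the remaining case, the path crosses a decoy lane. That lane has at most $m+1$ gaps, and they sum to $n$. A gap $r>K$ costs at least $\kappa^{j-1}(\kappa r-1-\Delta S_{j-1})$. A gap $r\le K$ costs at least $0\ge\kappa^j(r-K)$. Either way, the cost is at least $\kappa^j(r-K-\Delta S_{j-1}/\kappa)$. Summing over the gaps gives
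$$P_j(\ell)\ge\kappa^j\big(n-(m+1)K-\Delta\beta S_{j-1}\big)=\kappa^j(\ell-\Delta S_j).$$

A planner moves only through known states, so Steps 3 and 4 prove the lemma. ∎

*Proof of Theorem 1.* For the upper bounds, run Algorithm 1 with $\rho=\max\{K,\lfloor\frac12\log_3T\rfloor\}$. Then $\rho=\Theta(H)$, and $2\gamma\le\rho\le L$ for large $L$. A call uses $O(\rho+\sqrt T)$ queries. Since $m+1=\beta^{1+\alpha}$, there are $O((L/\rho)^{1+\alpha})$ calls. The total number of queries is $O(L^{1+\alpha}\sqrt T)$, which is at most $T$ for large $L$.

In part (a), Lemma 1 gives $O(\kappa^JL)=O(L(L/H)^\alpha)$ moves. In part (c), we have $\epsilon\to0$, $\alpha\to0$, $\beta\to m+1$ and $\rho\to\infty$. Also $J=\log_\beta(L/H)+O(1)$, so $J\log\kappa\to\lambda$. Lemma 1 then gives at most $(e^\lambda+o(1))L$ moves.

For the lower bounds, use Lemma 3 with $\delta=1/4$. A planner that succeeds with probability $1/2$ on every instance also does so on a random one. Hence, for every $D\ge1$,
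$$\mathrm{Cost}(L)\ge\kappa^D(L-\Delta S_D),\qquad \Delta=O(H+D+\log L).\tag{1}$$

*Part (a).* For $D\le\log_\beta L$ we have $\Delta\le c_0H$, for a constant $c_0\ge\beta$. Let $D$ be the largest integer with $c_0H\beta^D/(\beta-1)\le L/2$. Then $D\le\log_\beta L$ and $\beta^D=\Theta(L/H)$. If $D<1$, then $L/H$ is bounded and the trivial bound $L$ suffices. Otherwise (1) gives $\mathrm{Cost}(L)\ge\kappa^DL/2=\Omega(L(L/H)^\alpha)$.

*Part (b).* If $\kappa>m+1$, then $S_D\le1/(1-\beta)$, and we take $D=\lfloor c_1L\rfloor$. If $\kappa=m+1$, then $S_D=D$, and we take $D=\lfloor c_1\sqrt L\rfloor$. For small $c_1$ and $H\le D$, inequality (1) gives $\mathrm{Cost}(L)\ge\kappa^DL/2$. Choose $c$ small enough that $H\le D$ and $mT+1<\kappa^DL/2$.

Moves reveal no information. A successful planner can therefore make all its queries first and then follow a simple path through its at most $mT+2$ known states. So a finite $\mathrm{Cost}(L)$ would be at most $mT+1$, which is a contradiction.

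*Part (c).* Take $D=\lfloor\log_\beta(L/H)-\sqrt{\log(L/H)}\rfloor$. Then $\Delta S_D=O(H\beta^D)=o(L)$ and $D\log\kappa\to\lambda$. Inequality (1) gives $\mathrm{Cost}(L)\ge(e^\lambda-o(1))L$. ∎

### 4.2 Replanning agents

Algorithm 1 keeps its subgoals until they are reached. We now show that recomputing them is not a substitute. In this subsection, degrees are unrestricted.

**Theorem 2 (Horizon ceiling without commitment).** Let $m,K\ge1$, and let $\kappa=1+\epsilon$ with $0<\epsilon\le1/3$.

**(a)** If $L\le K\lfloor1/(3\epsilon)\rfloor^{m+1}$, then Algorithm 2 reaches the goal within $2^{m+1}L$ moves on every instance. It uses at most $K+2$ queries per block.

**(b)** If $L\ge3K(3/\epsilon)^{m+1}$, then for every $T$ and $\delta>0$ there is an instance of horizon $L$ with the following property. Under a uniformly random labeling, every replanning agent of width $m$ with $T$ queries per block reaches the goal within $T$ blocks with probability at most $\delta$. The critic satisfies the triangle inequality.

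In this range of $\epsilon$ we have $\gamma\le2$. So for $K\ge4$, Lemma 1 shows that Algorithm 1 solves the instances of part (b) in $O(L(L/K)^\alpha)$ moves, independently of $T$.

We prove one lemma for each part.

**Lemma 4 (Progress in a block).** Let $\Phi(u)$ be the optimal value in Step 1 of Algorithm 2. If $u\ne g$ and $\Phi(u)<\infty$, then the block makes $k\ge1$ moves and decreases $\Phi$ by at least $2k/3$.

*Proof.* Suppose $w=\hat d(u,v)\le\kappa b_{i+1}$ and $d(u,v)>b_i$. Let $z$ be the state $b_i$ steps along a shortest path from $u$ to $v$. Since $\epsilon w\le\kappa b_i/3$,
$$\hat d(u,z)\le\kappa b_i,\qquad \hat d(z,v)\le\kappa(w-b_i)\le w-\tfrac23\kappa b_i.\tag{2}$$

We first show that an optimal tuple has $z_1\ne u$. Suppose not, and let $i\ge1$ be the least index with $z_{i+1}\ne u$. Then $z_{i-1}=z_i=u$.

- If $d(u,z_{i+1})\le b_i$, replace $z_i$ by $z_{i+1}$. The tuple stays feasible, and the coefficient of the positive term $w_i$ is halved.
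- Otherwise, replace $z_i$ by the state $z$ of (2), with $v=z_{i+1}$. The tuple stays feasible, and the loss changes by at most $2^{i-1}\kappa b_i-2^i\cdot\frac23\kappa b_i<0$.

Both cases contradict optimality.

Now evaluate the same tuple from the state where the block ends. If $d(u,z_1)\le K$, then $w_0$ falls from at least $k$ to zero. Otherwise (2), with $i=0$, shows that $w_0$ falls by at least $2K/3$. In both cases the tuple remains feasible and the agent has moved. ∎

For part (b), we build a sequence of one-way passages called gates. Every route to the goal that the agent can find leads through the next gate. While crossing that gate the agent must replan, and from there the route it had found is hidden by new decoys.

**Building blocks.** A *gate* $\Gamma_t$ is a directed real path on $K$ fresh vertices, the last of which is $x_t$. No further arc will ever leave a gate vertex other than $x_t$.

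A *corridor* of length $\ell$ from $u$ to $v$ is a directed real path of $\ell$ arcs through fresh vertices, each of which also has a real arc back to $u$. It can be entered only from $u$. For distances between vertices outside it, it acts as one arc of length $\ell$ and weight $\kappa\ell$.

Put $\eta=1-1/\kappa$, $r_0=0$ and $r_{j+1}=(2r_j+2K+1)/\eta$. Under the hypothesis of part (b),
$$r_{m+1}\le(2K+1)(2/\eta)^{m+1}\le3K(3/\epsilon)^{m+1}\le L.$$

**Construction.** We define weighted graphs $W_0\subset W_1\subset\cdots$. Write $d^t$ and $\hat d^t$ for the real and weighted distances in $W_t$. The graph $W_0$ consists of $\Gamma_0$, a corridor of length $L$ from $s=x_0$ to $g$, and a real arc from $g$ to the first vertex of $\Gamma_0$.

Stage $t$ builds $W_{t+1}$. Let $B_t=\Gamma_t\cup\{g\}$ and $O_t=W_t\setminus B_t$. Add a gate $\Gamma_{t+1}$, a real arc from $x_t$ to its first vertex, and a *return corridor* of length $K$ from $x_{t+1}$ to $x_t$.

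For each nonempty $\tau\subseteq O_t$ with $|\tau|\le m$, choose $j\in\{0,\dots,m\}$ such that no $u\in\tau$ has $r_j<\hat d^t(x_t,u)<r_{j+1}$. Such a $j$ exists by the pigeonhole principle. Call $g$ and the states of $\tau$ with $\hat d^t(x_t,u)\ge r_{j+1}$ *far*. Call the other states of $\tau\cup B_t$ *near*.

Add $F_t$ cells for $\tau$, where $F_t$ is chosen later. A cell has a fresh copy $u'$ of each $u\in\tau$, and we write $u'=u$ for $u\in B_t$. Its connections are as follows.

1. Consider distinct $u\in\tau\cup\{x_t,g\}$ and $v\in\tau\cup B_t$, not both in $B_t$. Add a virtual arc from $u'$ to $v'$ of weight $\hat d^t(u,v)$. Unless $u$ is near and $v$ is far, also add a corridor from $u'$ to $v'$ of length $d^t(u,v)$.
2. For each far $v$, add a corridor from $x_{t+1}$ to $v'$ of length $K+\lceil\hat d^t(x_t,v)/\kappa\rceil$. We call it an *exit*.

The states of the cell are its fresh copies and the interiors of these corridors.

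**Lemma 5 (Properties of the gated graphs).** For every $t$, the following hold.

1. The real arcs make $W_t$ strongly connected, and all virtual arcs are backed.
2. $\hat d^t(u,x_t)\le\hat d^t(x_t,u)$ for all $u\in W_t$.
3. $\hat d^t(s,g)=\kappa L\le\hat d^t(x_t,g)$.
4. In every $W_{t'}$ with $t'>t$, the cells of stage $t$ have the exchange property of Lemma 2 for $O=O_t$.

*Proof.* Properties 1–3 hold in $W_0$ because $L\ge K$. Assume that they hold in $W_t$.

*No weighted shortcuts.* A corridor added by rule 1 is at least as heavy as its parallel virtual arc. An exit has weight at least $\kappa K+\hat d^t(x_t,v)$. This is matched by the return corridor followed by a virtual arc, or by a path in $W_t$ when $v=g$. So cell corridors can be ignored in weighted distances between vertices outside them.

Without those corridors, the new gate and the return corridor form a loop attached only at $x_t$. Mapping copies to their originals turns any path outside this loop into a walk in $W_t$ of no greater weight. Hence $\hat d^{t+1}=\hat d^t$ on $W_t$. Moreover, whenever $u'$ is either a vertex $u$ of $W_t$ or a copy of it,
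$$\hat d^{t+1}(x_{t+1},u')=\kappa K+\hat d^t(x_t,u),\qquad \hat d^{t+1}(u',x_{t+1})\le\hat d^t(u,x_t)+\kappa K.$$
This proves Property 3, and Property 2 for these vertices.

Each other vertex of the new gate reaches $x_{t+1}$ with weight at most $\kappa K$, and it can be reached from $x_{t+1}$ only through $x_t$. So it satisfies Property 2. An interior vertex of a new corridor inherits Property 2 from the corridor's tail, because it is entered only through the tail and has an arc back to it.

*Backing.* A corridor added by rule 1 backs its virtual arc, since $d^t\le\hat d^t$. It remains to consider a virtual arc from a near $u$ to a far $v$. Put $w=\hat d^t(x_t,v)$. Then $w\ge r_{j+1}$, where for $v=g$ we use Property 3.

By Property 2, $u'$ reaches $x_t$ in at most $r_j$ moves. Continuing through the new gate and the exit to $v'$ gives a real path of length at most
$$r_j+2K+1+w/\kappa\le w-r_j\le\hat d^t(u,v).$$
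The first inequality is $\eta w\ge2r_j+2K+1$, and the second is the triangle inequality. So this arc is also backed. Every copy has backed arcs to and from $x_t$, which gives strong connectivity. This completes the induction for Properties 1–3.

*Exchange.* Fix $\tau$ and one of its cells. All arcs incident to $O_t$ lie in $W_t$. The cell is attached to the rest of $W_{t'}$ only at $B_t\cup\{x_{t+1}\}$.

To compute distances within $R_f$, replace $W_t$ by the complete digraph on $\tau\cup B_t$, with weights $\hat d^t$ and real lengths $d^t$. Replace each corridor of the cell by one arc. Discard the arcs from $\Gamma_t\setminus\{x_t\}$ to $\tau$, which are redundant because the paths they represent pass through $x_t$.

For weighted distances, also discard the arcs that came from the cell's corridors, as above. Exchanging $\tau$ with its copy is an automorphism of what remains.

For $d_K$, discard the virtual arcs and all arcs of real length greater than $K$. This removes the exits. It also removes the remaining near-to-far arcs on the side of $\tau$, since each has
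$$d^t(u,v)\ge(r_{j+1}-r_j)/\kappa\ge(2K+1)/\epsilon>K.$$
The exchange is again an automorphism. Both parts of the view are therefore preserved. ∎

*Proof of Theorem 2.* For part (a), the tuple $z_1=\dots=z_m=s$ is feasible because $L\le b_{m+1}$. So $\Phi(s)\le2^m\kappa L$. Since $\Phi\ge0$, Lemma 4 shows that the agent reaches $g$ within $\frac32\cdot2^m\kappa L\le2^{m+1}L$ moves. A block uses at most two planning queries and one query per move.

For part (b), use $W_T$. By Lemma 5 it is a valid instance. Its horizon is $L$, because $\hat d(s,g)=\kappa L$ and the initial corridor has length $L$. At each stage choose $F_t>mT^2$ so that
$$\frac{|O_t|^m\,mT^2}{F_t-mT^2}\le\frac{\delta}{KT^2}.$$

For $t<T$, $y\in\Gamma_t$ and $1\le i\le T$, consider the hypothetical run that starts block $i$ at $y$ and continues through block $T$. It is a planner with at most $T^2$ queries that initially knows only $y$ and $g$. Apply Lemma 2 with $O=O_t$ and $U=\mathcal S\setminus B_t$, and take a union bound over the $KT^2$ triples. With probability at least $1-\delta$, none of these runs meets its own set $O_t$. Assume this event.

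Suppose the actual agent starts a block in $\Gamma_t$, with $t<T$. Because it forgets its past, its subsequent behavior is one of the hypothetical runs. So it never enters $O_t$ from then on.

Let $Z_t$ consist of $\Gamma_t$, the near copies made at stage $t$, and the interiors of the rule 1 corridors of stage $t$ that have near tails. This set does not contain $g$. Every real arc leaving $Z_t$ enters either $O_t$ or the first vertex of $\Gamma_{t+1}$. The agent therefore stays in $Z_t$ until it enters $\Gamma_{t+1}$.

Entering that gate takes one move, and the at most $K-1$ moves left in the block cannot take the agent past $x_{t+1}$. So the next block starts in $\Gamma_{t+1}$, and the argument repeats. The first block starts in $\Gamma_0$, and each block advances by at most one gate. Hence the goal is not reached in $T$ blocks. ∎

### 4.3 Discussion

**What the hierarchy gains.** For a flat agent with $K$-step lookahead, the estimate behind (2) guarantees progress only when $\epsilon=O(K/L)$. By Theorem 1(c), committed anticipation is near-optimal as soon as $\epsilon=o(1/\log(L/H))$, and this accuracy is also necessary. The hierarchy thus reduces the required precision from inverse-linear to inverse-logarithmic in the horizon.

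**Search and width.** The query budget enters Theorem 1 only through $K+\log T$, so additional search is no more useful than a slightly longer low-level controller. Width is much more valuable. For $m<\kappa<m+1$, with $m\ge2$ and fixed $K$, polynomially many queries of width $m$ suffice, while width $m-1$ needs exponentially many. Even so, subpolynomial width cannot give a bounded ratio to the optimum. If $\kappa$ is fixed and $m,H=L^{o(1)}$, Lemma 3 gives $\mathrm{Cost}(L)/L\ge\kappa^D(1-o(1))$ for every fixed $D$.

**Consequences for RLA.** Theorem 2 applies to every recursion depth $J$ and every choice of regularizer, so neither can lift the $O(K/\epsilon^2)$ ceiling. Using the bottleneck loss and keeping a stack of $O(\log L)$ subgoals removes it. This is consistent with [1], whose bounds assume additive error and arrival at the goal.

**Limitations.** The results are worst-case statements about deterministic environments and a fixed critic accessed through queries. They do not address the sample cost of learning that critic or the effect of retraining it. We do not claim that the $\sqrt L$ in Theorem 1(b) is tight. The instances in Theorem 2(b) have state and action sets that grow very rapidly with $T$. That theorem excludes guarantees independent of the size of the environment, and a bounded-degree version remains open.

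## 5 Related Work

### 5.1 Recursive subgoal generation

Midpoint recursion goes back to Savitch [10]. Jurgenson et al. [2] introduced subgoal trees for reinforcement learning. On $N$ states, they bounded the excess cost by $O(\epsilon N\log N)$ under additive backup error $\epsilon$. Nasiriany et al. [3] optimize several subgoals jointly against a critic, and Chane-Sane et al. [4] use the bottleneck loss for one subgoal. Algorithm 1 combines these ideas. The replanning loop studied in Theorem 2 is that of Yu [1].

### 5.2 Value error that grows with distance

Park et al. [5] motivated hierarchical policies with a one-dimensional model of multiplicative value noise. The closest upper bound we know is that of Ke et al. [6]. They show that the bottleneck loss contracts the horizon when its error is a small enough fraction of the distance, so logarithmically many refinements give a local target. This is essentially the first step of Lemma 1. Their analysis does not bound the length of the whole trajectory or give lower bounds for general planners.

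In heuristic search, the exponential cost of A\* under constant relative error is classical [9]. Our planners are stronger, since each query optimizes over the entire state space.

### 5.3 Divide-and-conquer values and subgoal persistence

Transitive RL [7] applies the triangle inequality to value learning. A value obtained from $k$ exact rounds of min-plus backups can be evaluated by one query of width $2^k-1$, which gives another reading of the width parameter. Chadha [8] reports experiments in which persistent subgoals help hierarchical latent reasoning. Theorem 2 proves that persistence is necessary in a goal-reaching setting.

### 5.4 Lower-bound techniques

The recursive series-parallel shape of our mazes is borrowed from the diamond graphs of metric embedding theory [12]. Hiding a route between two trees behind random labels is familiar from query complexity [11]. In that setting the algorithm explores locally. Lemma 2 handles global minimization of an arbitrary loss over tuples of states.

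## 6 Conclusion

We determined the worst-case limits of choosing subgoals by optimization against an inexact critic. With $m$ subgoals per call, efficient planning is possible exactly below distortion $m+1$. In that range, committed recursion is optimal up to a constant factor, and each level of the hierarchy costs one factor of the distortion. Without commitment, the horizon that can be guaranteed is $K\cdot\Theta(1/\epsilon)^{m+1}$.

Two natural next questions are whether this ceiling persists in small environments of bounded degree, and which structural properties of learned critics allow a planner to beat the worst-case exponent.
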